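# The value of knowing the accuracy in advance when approximating univariate convex functions from function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandwich algorithms enclose a convex function between piecewise linear bounds, and add evaluations until the error is at most $\delta$. We ask whether it helps to use $\delta$ for choosing the points, instead of only for deciding when to stop. The number of exact function evaluations is compared with the smallest number that suffices in hindsight. For the area between the bounds, we give an algorithm that uses $\delta$ and stays within an absolute constant factor of this number, for every continuous convex function on a compact interval. No algorithm that chooses its points independently of $\delta$ has this property, even if it is given derivatives. More generally, consider the $p$-norm, $1\le p\le\infty$, convex 1-Lipschitz functions on $[0,1]$, and accuracies $\delta\in[\varepsilon,1]$. We show that the best possible factor is of order $\log\min\{2p,\log(4/\varepsilon)\}$ if $\delta$ may be used, and of order $\log\log(4/\varepsilon)$ if it may not.

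**Keywords:** approximation, convexity, instance optimality, Sandwich algorithm.

## 1 Introduction

A Pareto curve or an optimal value function is often known to be convex, while each of its values takes a long computation. Convexity turns finitely many values into an upper and a lower bound for the whole function. One wishes to bring these bounds within a distance $\delta$ of each other with few evaluations.

In Burkard et al. (1991) and Rote (1992) this is done by Sandwich algorithms that use derivatives. Guérin et al. (2006) minimize the worst-case area between the bounds for a given number of such evaluations. Yang and Goh (1997) avoid derivatives, at the price of an optimization problem in every iteration. Siem et al. (2007) construct the bounds from function values alone, and select new points by Interval bisection, by an Average area rule, or by a Worst-case area rule. In these three strategies $\delta$ determines when the computation ends, but not where the function is evaluated. It is natural to ask whether anything is lost by this.

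To answer this question, we compare an algorithm with the best set of points for the function at hand. Such comparisons have been made before. Baran et al. (2008) show that a logarithmic factor is unavoidable in the deterministic integration of Lipschitz functions. Gaillard et al. (2023) approximate monotone functions optimally up to logarithmic factors, and Simchowitz et al. (2018) do so for convex functions in the $\infty$-norm. Closest to our work is Daskalakis et al. (2013), where an evaluation returns the point of a convex curve with a prescribed slope. For the Hausdorff distance they show that the Chord algorithm loses a factor of order $\log(1/\delta)/\log\log(1/\delta)$, and that every algorithm loses a factor of order at least $\log\log(1/\delta)$.

In this paper we show that the answer depends on the error measure. Table 1 gives the orders of the best possible factors. All implied constants are absolute, and logarithms have base 2.

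| Error measure | $\delta$ used to choose points | $\delta$ used only to stop |
|---|---|---|
| Uncertainty area ($p=1$) | $1$ | $\log\log(4/\varepsilon)$ |
| $p$-norm | $\log\min\{2p,\log(4/\varepsilon)\}$ | $\log\log(4/\varepsilon)$ |
| Maximum error ($p=\infty$) | $\log\log(4/\varepsilon)$ | $\log\log(4/\varepsilon)$ |

*Table 1: Best possible factors for convex 1-Lipschitz functions on $[0,1]$ and accuracies $\delta\in[\varepsilon,1]$.*

Our main contribution concerns finite $p$. There the upper bound $O(\log 2p)$ holds for all continuous convex functions and all $\delta>0$. To our knowledge, neither a bounded factor from function values nor a difference between the two columns was known. For $p=\infty$ our lower bound is the counterpart of that of Daskalakis et al. (2013), to whom the idea of forcing a binary search among scales is due. Midpoint errors and packings of intervals are also the basic tools in Simchowitz et al. (2018).

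Section 2 describes the bounds and reduces the problem to splitting one interval. Section 3 gives two splitting procedures and the resulting algorithms. Section 4 contains the upper and lower bounds on their performance. An example follows in Section 5, and Section 6 concludes.

## 2 Approximating convex functions

### 2.1 Bounds and performance ratios

Let $y:[0,1]\to\mathbb R$ be convex and continuous. Other compact intervals reduce to this one by scaling. Suppose that $y$ is known exactly on a finite set $X$ that contains $0$, $1$ and at least one other point. We call the intervals between consecutive points of $X$ *cells*.

We use the bounds $l\le y\le u$ of Siem et al. (2007, Theorem 1). On each cell, $u$ is the chord of $y$, and $l$ is the maximum of the extended chords of the one or two neighbouring cells. For $1\le p\le\infty$ we put $\theta=1/p$ and
$$E_p(y,X)=\|u-l\|_p,\qquad N_p(y,\delta)=\min\{|X|:E_p(y,X)\le\delta\}.$$
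Thus $E_1$ is the total Uncertainty area and $E_\infty$ is the Maximum error. For sets $X$ not of the above form we put $E_p=\infty$.

An algorithm chooses each point on the basis of the earlier values. Its *cost* is the number of evaluations made until $E_p\le\delta$, which is at least $N_p(y,\delta)$. It is *informed* if its choices may depend on $\delta$, and *uninformed* otherwise.

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $[0,1]$, and let $0<\varepsilon\le1$. The *performance ratio* of an algorithm is the supremum of its cost divided by $N_p(y,\delta)$, over $y\in\mathcal F$ and $\delta\in[\varepsilon,1]$. We write $R^{\rm in}_p(\varepsilon)$ and $R^{\rm un}_p(\varepsilon)$ for the infimum of this ratio over informed and uninformed algorithms, respectively. Both kinds may depend on $p$ and $\varepsilon$.

### 2.2 Weights of intervals

For $J=[a,b]$ define the *midpoint error* and the *weight* by
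$$d(J)=\frac{y(a)+y(b)}2-y\Big(\frac{a+b}2\Big),\qquad W(J)=|J|^\theta d(J).$$
A single point has weight zero. The number $d(J)$ is $|J|/4$ times the difference of the chord slopes on the two halves of $J$. Hence
$$d(J)\le\tfrac14|J|(\sigma_2-\sigma_1)\quad\text{if all chord slopes on $J$ lie in }[\sigma_1,\sigma_2].\tag{1}$$

**Lemma 1.** *(i) The chord of $y$ over $J$ exceeds $y$ by at most $2d(J)$ on $J$.*

*(ii) Both $d$ and $W$ are nondecreasing under inclusion of intervals.*

*(iii) If $X$ contains the endpoints and the midpoint of $J$, then $u-l\le2d(J)$ on $J$.*

*Proof.* Let $z$ be the midpoint of $J=[a,b]$. The chord minus $y$ is a nonnegative concave function $\phi$. So $\phi(x)\le\phi(x)+\phi(a+b-x)\le2\phi(z)$, which is (i).

Moving $b$ to $b'>b$ moves $z$ to some $z'$. It changes $d$ by $(b'-b)/2$ times the chord slope on $[b,b']$ minus that on $[z,z']$, which is nonnegative. The left endpoint is symmetric, and (ii) follows.

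On $[a,z]$, the function $u$ lies below the chord over $[a,z]$. Let $L$ be the extended chord over $[z,b]$. For a cell in $[a,z]$, the chord of its right neighbour has slope at most that of $L$, and starts on or above $L$. Hence $l\ge L$ on $[a,z]$. The difference between the chord over $[a,z]$ and $L$ decreases from $2d(J)$ at $a$ to zero at $z$. The other half is symmetric, which gives (iii). $\square$

Suppose that $[0,1]$ is partitioned into at most $n$ intervals of weight at most $w$, whose endpoints and midpoints belong to $X$. Then Lemma 1(iii) gives
$$E_p(y,X)\le2wn^\theta.\tag{2}$$
Lemma 1(iii) and uniform continuity also show that $N_p(y,\delta)$ is finite. Conversely, a small value of $N_p$ leaves room for only a few intervals of large weight.

**Lemma 2.** *Let $N=N_p(y,\delta)$, $r=1/(1+\theta)$ and $\tau>0$. A family of nonoverlapping intervals of weight at least $\tau$ has at most $N+(2N\delta/\tau)^r$ members.*

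*Proof.* Take $X$ with $|X|=N$ and $E_p(y,X)\le\delta$. At most $N$ members have a point of $X$ in their interior. Each of the others lies in a cell.

Fix a cell $Q$ that contains $k\ge1$ members. Let $h$ be the maximum of the concave function $\phi=u-y$ on $Q$, and let $e_Q$ be its $p$-norm on $Q$. Comparison with a triangle of height $h$ gives $e_Q\ge|Q|^\theta h/2$, because $(p+1)^{1/p}\le2$.

For $J\subseteq Q$, the number $d(J)$ is at most half the variation of $\phi$ on $J$. The variation on $Q$ is $2h$, so the midpoint errors of the $k$ members sum to at most $h$. Their lengths sum to at most $|Q|$. Applying the arithmetic-geometric mean inequality to both sums, we obtain
$$\tau\le(|Q|/k)^\theta\,h/k,\qquad\text{and hence}\qquad k\le(2e_Q/\tau)^r.$$
The vector $(e_Q)$ has $p$-norm at most $\delta$. By Hölder's inequality, $\sum_Qe_Q^r\le N^{1-\theta r}\delta^r=(N\delta)^r$. $\square$

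A *$\tau$-split* of an interval $I$ is a partition into at most three intervals with the following property: for every part $J$ with $W(J)>16\tau$, the portion of $I$ to the left of $J$ or the portion to the right of $J$ has weight at least $\tau$.

**Lemma 3.** *Let $n\ge1100\,N_p(y,\delta)$ be an integer and let $\tau=\delta/(32n^\theta)$. Start with $[0,1]$, and repeatedly replace an interval of weight greater than $16\tau$ by a $\tau$-split of it. This process ends after fewer than $n/2$ splits. If $X$ contains the endpoints and midpoints of the final intervals, then $E_p(y,X)\le\delta$.*

*Proof.* Write $N=N_p(y,\delta)$. Since $\theta r=1-r$ and $r\ge\frac12$, the bound of Lemma 2 equals
$$N+n(64N/n)^r\le n\Big(\tfrac1{1100}+\sqrt{\tfrac{64}{1100}}\Big)<\tfrac n4.$$

At any moment, the intervals that have been split form a tree under inclusion. To each leaf we assign the leaf itself. To each node $I$ with exactly one child $J$ we assign a portion of $I$ to the left or right of $J$ with weight at least $\tau$. This portion exists because $W(J)>16\tau$. All descendants of such a node lie in $J$, so the assigned intervals do not overlap.

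Thus fewer than $n/4$ nodes have at most one child. The remaining nodes are fewer than the leaves, so there are fewer than $n/2$ splits. The final partition has at most $n$ intervals, and (2) applies with $w=16\tau$. $\square$

## 3 Iterative strategies

By Lemma 3 it remains to find a $\tau$-split cheaply. We do this first for a given $\tau$, and then for many values of $\tau$ at once.

### 3.1 Probing an interval

Let $I=[a,b]$ have positive weight. Replacing $y(x)$ by $|I|^\theta y(a+|I|x)$ carries $I$ to $[0,1]$ and preserves all weights. Reflection and subtraction of an affine function preserve them as well. In the new coordinates put
$$\lambda(c)=W([0,c]),\qquad\rho(c)=W([c,1]).$$
By Lemma 1, $\lambda$ is nondecreasing and $\rho$ is nonincreasing. A *probe* at $c$ evaluates $y$ at $c$, $c/2$ and $(1+c)/2$, and so determines $\lambda(c)$ and $\rho(c)$.

We always probe $\frac12$ first. We may then assume that
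$$\rho(\tfrac12)\le\lambda(\tfrac12),\qquad y(\tfrac12)=y(1)=0,\qquad H:=y(0)>0.$$
Now $y$ is nonnegative and nonincreasing on $[0,\frac12]$, and nonpositive on $[\frac12,1]$. For $0<c\le\frac12$ it follows that
$$\lambda(c)\le\tfrac12c^\theta H,\qquad\rho(c)\ge\tfrac12c^\theta y(c).\tag{3}$$

Let $L_c$ be the line through $(0,H)$ and $(c,y(c))$. Its zero is the secant step
$$t(c)=\frac{cH}{H-y(c)}\in[c,\tfrac12],\qquad\text{so that}\qquad L_c(x)=H\big(1-x/t(c)\big).$$
For $0<\alpha\le c\le\frac12$ we have $L_c(\alpha)-y(\alpha)=\frac\alpha c\,(y(c)-L_\alpha(c))$. Lemma 1(i) therefore gives
$$\lambda(c)\ge\frac{\alpha}{2c}\,c^\theta\big(y(c)-L_\alpha(c)\big).\tag{4}$$
Finally, if $t=t(\alpha)>2\alpha$, then $y(t/2)\ge L_\alpha(t/2)=H/2$, so that $\lambda(t)\le\frac12t^\theta y(t)$. Together with (3), this shows that
$$t(\alpha)>2\alpha\quad\Longrightarrow\quad\lambda(t(\alpha))\le\rho(t(\alpha)).\tag{5}$$

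### 3.2 Sandwich algorithm with known accuracy

A secant step from a point too close to $0$ may be misled by a negligible feature of $y$, while a point too far away may have passed the bend. The threshold $\tau$ tells us at which distance to start.

**Lemma 4.** *Let $p<\infty$, $\tau>0$ and $W(I)>0$. Put $q=4$ if $p=1$, and $q=6+\lceil2\log p\rceil$ otherwise. With at most $q$ probes one can find and probe a point that divides $I$ into two parts, of which either both have weight at least $\tau$ or both have weight at most $16\tau$. This partition is a $\tau$-split.*

*Proof.* We divide $y$ by $\tau$, so that $\tau=1$, and use the coordinates of Section 3.1. A point without the required property is either *early*, meaning $\lambda<1$ and $\rho>16$, or *late*, meaning $\rho<1$ and $\lambda>16$. Every early point lies to the left of every late point.

We stop at the first successful probe. So we may assume that all probes in Steps 1 and 2 are early or late. In particular, $\frac12$ is late.

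*Step 1: the starting point.* Put $g=(16/H)^p$, so that $Hg^\theta=16$. By (3), $\lambda(\frac12)>16$ implies $g<\frac12$, and $\lambda(g)\le8$. We probe $g$, which is therefore early.

*Step 2: an early point $\gamma\ge g$ with $t(\gamma)\le2\gamma$.* The last condition is equivalent to $y(\gamma)\le H/2$. If $t(g)\le2g$, we take $\gamma=g$. Otherwise write $t(g)=2^sg$ with $s>1$, and probe $t(g)$. By (5) it is early. For $p=1$, inequality (4) gives $y(t(g))<2/g=H/8$, and we take $\gamma=t(g)$.

For $p>1$, put $\alpha=t(g)$ and probe $\beta=\min\{\frac12,2^{ps+1}g\}$. If $\beta<\frac12$, then $\beta\ge2t(g)$, and so $-L_g(\beta)\ge H\beta/(2t(g))$. By (4),
$$\lambda(\beta)\ge\frac{g}{4t(g)}H\beta^\theta=2^{-s-2}\cdot16\cdot2^{s+\theta}\ge4.$$
Hence $\beta$ is late in either case. Moreover $\log(\beta/\alpha)\le(p-1)s+1\le ps$.

We now probe $\sqrt{\alpha\beta}$, and let it replace $\alpha$ if it is early and $\beta$ if it is late. After $\lceil2\log p\rceil$ such probes we have $\log(\beta/\alpha)\le\theta s\le\theta\log(\beta/g)$. Equivalently,
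$$\beta^{1-\theta}/\alpha\le g^{-\theta}=H/16.$$
If $t(\alpha)\le2\alpha$, we take $\gamma=\alpha$. Otherwise we probe $\gamma=t(\alpha)$. By (5) it is early, so $\gamma<\beta$. Then (4) gives $y(\gamma)<2\gamma^{1-\theta}/\alpha\le H/8$, as required.

*Step 3: a secant step with overshoot.* Put
$$c^*=t(\gamma)\Big(1+\frac6{H\gamma^\theta}\Big),\qquad c=\min\{c^*,\tfrac12\}.$$
Since $H\gamma^\theta\ge16$, we have $\gamma\le c\le\frac{11}4\gamma$. Also $L_\gamma(c)\ge L_\gamma(c^*)=-6\gamma^{-\theta}$.

Because $\gamma$ is early, Lemma 1(i) gives $L_\gamma-y\le2\gamma^{-\theta}$ on $[0,\gamma]$. To the right of $\gamma$ we have $L_\gamma\le y$. Consequently
$$d([0,c])=\tfrac12\big(y(c)-L_\gamma(c)\big)+L_\gamma(c/2)-y(c/2)\le\tfrac12y(c)+5\gamma^{-\theta}.$$
By (3), $\lambda(c)\le\rho(c)+\frac{55}4$, so $c$ is not late. In particular $c\ne\frac12$, and thus $c=c^*$. Now (4) gives
$$\lambda(c)\ge3(\gamma/c)^{1-\theta}\ge\tfrac{12}{11},$$
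so $c$ is not early either. The probe at $c$ succeeds, and at most $q$ probes have been made. $\square$

The threshold in Lemma 3 depends on the unknown number $N_p(y,\delta)$. Algorithm 1 deals with this by doubling.

**Algorithm 1** Informed Sandwich algorithm

```
INPUT: p < ∞ and δ > 0.
Evaluate y at 0, 1/2 and 1.
FOR n = 2, 4, 8, ... DO
    τ := δ/(32 n^θ);  P := {[0,1]}.
    WHILE |P| < n and some I in P has W(I) > 16τ DO
        Replace I by the two parts given by Lemma 4.
    ENDWHILE
    IF all I in P have W(I) ≤ 16τ THEN STOP.
ENDFOR
```

### 3.3 Sandwich algorithm with unknown accuracy

When $\tau$ is unknown, we replace the starting point and the overshoot by two binary searches.

**Lemma 5.** *Let $1\le p\le\infty$, $y\in\mathcal F$, $W(I)>0$, and let $m\ge2$ be an integer. With $O(\log m)$ evaluations one can find a partition of $I$ that is a $\tau$-split for every $\tau\ge2^{-m}$, and evaluate $y$ at the endpoints and midpoints of its parts. The implied constant is absolute.*

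*Proof.* We use the coordinates of Section 3.1. The chord slopes still differ by at most 2, so (1) gives $W(J)\le|J|$ for every $J$.

Call a pair $c<c'$ a *bracket* if $\lambda(c)\le\rho(c)$ and $\rho(c')\le\lambda(c')$. It suffices to find a bracket with
$$W([c,c'])\le\max\{\lambda(c),\rho(c'),2^{-m}\}.\tag{6}$$
Indeed, each of $[0,c]$, $[c,c']$ and $[c',1]$ then has weight at most $2^{-m}$, or at most the weight of the portion on one of its sides.

Given a bracket and $k$ points inside it, binary search finds a bracket of two consecutive points with $\lceil\log(k+1)\rceil$ probes. We apply this to the bracket $(0,\frac12)$ and the points $2^{-m},\dots,2^{-2}$. If the result is $(0,2^{-m})$, then (6) holds. Otherwise the result has the form $(\alpha,2\alpha)$.

In that case put $t=t(\alpha)$. We search again, using those of the points $t$ and $t\pm2^{-j}$, $1\le j\le m$, that lie between $\alpha$ and $2\alpha$. For the resulting bracket, either $c'-c\le2^{-m}$, which gives (6), or $c'-c$ is at most the distance from $[c,c']$ to $t$.

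Consider the latter case. The chord slopes on $[\alpha,\frac12]$ lie in $[-H/t,0]$, so $d([c,c'])\le H(c'-c)/(4t)$ by (1). Note also that $c'-c\le\alpha\le c\le2\alpha$. If $t<c$, then by (4)
$$W([c,c'])\le-\tfrac14c^\theta L_\alpha(c)\le\lambda(c).$$
If $t>c'$, then by (3)
$$W([c,c'])\le\tfrac14(c')^\theta L_\alpha(c')\le\tfrac14(c')^\theta y(c')\le\rho(c').$$
This proves (6). One more evaluation supplies the midpoint of $[c,c']$. $\square$

Define $\varepsilon_j$ by $\log\log(1/\varepsilon_j)=2^j$. Algorithm 2 can be interrupted at any time, and it ends by itself if the error becomes zero.

**Algorithm 2** Uninformed Sandwich algorithm

```
INPUT: p.
Evaluate y at 0, 1/2 and 1.
FOR j = 0, 1, 2, ... DO
    m := 18 + 2 log(1/ε_j);  P := {[0,1]}.
    WHILE E_p > ε_j DO
        SELECT an interval I in P of largest weight.
        Replace I by the parts given by Lemma 5.
    ENDWHILE
ENDFOR
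```

## 4 Performance

### Upper bounds

**Theorem 1.** *Let $1\le p<\infty$, let $y$ be convex and continuous on $[0,1]$, and let $\delta>0$. Algorithm 1 stops with $E_p\le\delta$ after at most $C\log(2p)\,N_p(y,\delta)$ evaluations, where $C$ is an absolute constant.*

*Proof.* If the algorithm stops, then $E_p\le\delta$ by (2). Write $N=N_p(y,\delta)$. By Lemma 3 it stops at the latest in the first round with $n\ge1100N$, so all rounds have $n<2200N$. A round makes fewer than $n$ splits, and hence there are fewer than $4400N$ splits in total. Each takes at most $3q$ evaluations by Lemma 4. $\square$

**Theorem 2.** *Let $1\le p\le\infty$ and $y\in\mathcal F$. For every $\delta\in(0,1]$, Algorithm 2 reaches $E_p\le\delta$ within $C\log\log(4/\delta)\,N_p(y,\delta)$ evaluations, where $C$ is an absolute constant.*

*Proof.* Consider round $j$ and an accuracy $\eta\in[\varepsilon_j,1]$. Applying (1) and Lemma 1(iii) to $\lceil1/\eta\rceil$ equal intervals gives $N_p(y,\eta)\le5/\eta$. For $n=1100\,N_p(y,\eta)$ we therefore have
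$$\tau:=\eta/(32n^\theta)\ge2^{-18}\eta^2\ge2^{-m}.$$
As long as some weight exceeds $16\tau$, the round follows the process of Lemma 3. So it reaches $E_p\le\eta$ within $550\,N_p(y,\eta)$ splits. Each split takes $O(\log m)=O(2^j)$ evaluations.

Let $k$ be the first index with $\varepsilon_k\le\delta$. We use the above with $\eta=\varepsilon_j$ in the rounds $j<k$, and with $\eta=\delta$ in round $k$. Since $N_p$ is nonincreasing in the accuracy, the total cost is $O(2^kN_p(y,\delta))$. By the choice of $k$, we have $2^k\le2\log\log(4/\delta)$. $\square$

### Lower bounds

One family of functions serves for both kinds of algorithms.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $1\le p\le\infty$ and $0<\varepsilon\le1$,*
$$R_p^{\rm in}(\varepsilon)\ge c\log\min\{2p,\log(4/\varepsilon)\},\qquad R_p^{\rm un}(\varepsilon)\ge c\log\log(4/\varepsilon).$$
*These bounds also hold for the expected cost of randomized algorithms. They remain true if evaluations return one-sided derivatives as well, and these are used to tighten $l$.*

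*Proof.* Let $M\ge2$ be an integer, $B=(32M)^2$ and $H=B^{-M}$. For $1\le k\le M$ put
$$t_k=B^{k-M-1},\qquad H_k=H(1-2k/B),\qquad\ell_k(x)=H_k(1-x/t_k),$$
$$y_k=\max\{0,\ell_1,\dots,\ell_k\},\qquad\delta_k=Ht_k^\theta/16.$$
Since $H/2<H_k<H\le t_k$, all $y_k$ belong to $\mathcal F$. They have three properties.

*(a) An evaluation at any point $x$ has at most three possible outcomes.* Let $i$ be the first index with $t_i\ge x$. If there is none, all $y_k$ vanish near $x$. Otherwise the $y_k$ with $k<i$ vanish near $x$. For $k\ge i+2$ we have
$$\ell_k(x)\le H_{i+1}-2H/B<H_{i+1}(1-1/B)\le\ell_{i+1}(x).$$
So all $y_k$ with $k\ge i+1$ coincide near $x$. The only remaining function is $y_i$.

*(b) If $j<k$, then $\|y_k-y_j\|_p>\delta_k\ge\delta_j$.* On $[t_k/4,t_k/2]$ we have $y_j=0$ and $y_k>H/4$. The norm therefore exceeds $(t_k/4)^\theta H/4\ge\delta_k$.

*(c) We have $N_p(y_k,\delta_k/\sqrt B)\le5$.* Take the endpoints and midpoints of $[0,t_k]$ and $[t_k,1]$. The second interval has midpoint error zero. The first has midpoint error at most $(H_1-H_k)/2\le MH/B$. By Lemma 1(iii), $E_p\le2MHt_k^\theta/B=\delta_k/\sqrt B$.

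We run an uninformed algorithm on $y_k$ with accuracy $\delta_k$. We run an informed algorithm on every $y_k$ with the same accuracy $\delta_1$, and in that case we assume $M\le p/2$. This assumption gives $\delta_k/\delta_1=B^{(k-1)\theta}\le\sqrt B$. By (c), five points suffice for every instance in both cases.

In both cases the rule that chooses the points is the same in all $M$ runs. Let $T_k$ be the cost of run $k$, and consider its sequence of $T_k$ outcomes. None of these sequences is an initial part of another. Otherwise two functions $y_j$ and $y_k$ with $j<k$ would lie between the same bounds, at a moment when the error is at most $\delta_k$. This contradicts (b).

By (a), the sequences are thus distinct leaves of a ternary tree, so $\sum_k3^{-T_k}\le1$. By convexity, the mean of the $T_k$ is at least $\log_3M$. For a randomized algorithm this holds for every realization, and hence in expectation. Some instance therefore has ratio at least $\frac15\log_3M$.

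It remains to choose $M$. Put $\Lambda=\log(4/\varepsilon)$ in the uninformed case and $\Lambda=\min\{2p,\log(4/\varepsilon)\}$ in the informed case. Let $M=\lfloor\sqrt\Lambda/4\rfloor$. If $M<2$, then $\Lambda<64$, and the claim follows because every ratio is at least 1. If $M\ge2$, then
$$0<\log(1/\delta_k)\le4+4M\log(32M)\le16M^2-2\le\log(1/\varepsilon),$$
so all accuracies lie in $[\varepsilon,1]$. In the informed case $M\le\sqrt{2p}/4\le p/2$, as assumed. Finally, $\log M\ge\max\{1,\frac12\log\Lambda-3\}\ge\frac18\log\Lambda$. $\square$

**Corollary 1.** *For $1\le p\le\infty$ and $0<\varepsilon\le1$ we have, with absolute implied constants,*
$$R_p^{\rm in}(\varepsilon)=\Theta\big(\log\min\{2p,\log(4/\varepsilon)\}\big),\qquad R_p^{\rm un}(\varepsilon)=\Theta\big(\log\log(4/\varepsilon)\big).$$

*Proof.* Combine Theorems 1, 2 and 3, noting that an informed algorithm may run either Algorithm 1 or Algorithm 2. $\square$

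Interval bisection, the Average area rule and the Worst-case area rule of Siem et al. (2007) are all uninformed. By Theorem 3 none of them has a bounded performance ratio for the Uncertainty area, and no change in the selection rule can repair this unless it makes use of $\delta$.

## 5 Example

**Example 5.1 (A single breakpoint).** Let $y(x)=\max\{0,\frac13-x\}$, $p=1$ and $\delta<\frac16$. The points $0,\frac16,\frac13,\frac23,1$ give error zero, so $N_1(y,\delta)\le5$.

Suppose that Interval bisection starts from $\{0,1\}$ and has made $n$ evaluations in total. The cell containing $\frac13$ has some length $h\ge2^{2-n}$, and $\frac13$ divides it in the proportion $1:2$ or $2:1$. The area between the chord and $y$ on this cell is $h^2/9$. At least $2+\frac12\log(1/(9\delta))$ evaluations are therefore needed.

Algorithm 1 starts with $\tau=\delta/64$. The midpoint is late, because the two halves have weights $\frac1{24}$ and $0$. The starting point $g=48\tau$ is early. The secant step gives $t(g)=\frac13$, where both weights vanish. The algorithm stops with error zero after at most 11 evaluations, for every such $\delta$.

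For this function any small starting point would have worked. The functions in the proof of Theorem 3 also have one main breakpoint, but small bends precede it at many scales. There the choice of $g$ is essential. $\square$

## 6 Conclusions and further research

We determined, up to absolute constants, how closely a Sandwich algorithm can approach the best number of evaluations for a convex 1-Lipschitz function. For the Uncertainty area, knowing the accuracy in advance reduces a doubly logarithmic factor to a constant. That constant is attained for all continuous convex functions, without derivatives and without an inner optimization problem. The advantage decreases as $p$ grows, and for the Maximum error it is at most a constant factor.

The constants in our proofs are large, and we make no claim that the algorithms outperform the existing rules at moderate accuracies. It would be useful to find the best constant for the Uncertainty area. Other open directions are inexact function values, to which secant steps are sensitive, and functions of several variables.
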